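# Superconvergence of Laplacian Eigenmaps and the Mean Value Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laplacian Eigenmaps approximates the eigenfunctions of a manifold using a Gaussian kernel of bandwidth $t$ in the ambient space. We study how small the bias of these eigenfunctions can be for the unnormalized algorithm, with uniform sampling from a smooth closed connected manifold of dimension at least two. For hypersurfaces the order is exactly $t$, except on round spheres. On the other hand, if harmonic functions have the mean value property on spheres of radius $r$ up to an error $O(r^{2m})$, then some isometric embedding has bias $O(t^m)$. For metrics without nontrivial Killing tensors we prove the converse. Thus order $t^2$ can always be reached. For those metrics, order $t^3$ can be reached exactly on Einstein manifolds, and arbitrarily high orders exactly on locally harmonic manifolds.

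## 1 Introduction

Spectral methods of manifold learning estimate an intrinsic object from extrinsic measurements. The eigenfunctions of the Laplace–Beltrami operator $\Delta$ depend only on the Riemannian metric, while the weights of the graph are computed from chords in $\mathbb R^N$.

Belkin and Niyogi [2] proved that this discrepancy disappears in the limit. They compared the Gaussian operator $\mathbf L_t$ with $(\mathbf 1-\mathbf H_t)/t$, where $\mathbf H_t=e^{-t\Delta}$, and bounded the relative difference by $Ct^{2/(k+6)}$ in dimension $k$. Their comparison operator has exactly the right eigenfunctions for every $t$. A positive bandwidth therefore need not bias the eigenfunctions at all. The bias comes entirely from the difference between the ambient Gaussian and the heat kernel, and that difference depends on the embedding.

This suggests asking how fast the eigenfunctions can converge when the metric is fixed and the embedding is as favorable as possible. We show that, in the absence of nontrivial Killing tensors, the best exponent equals a classical invariant of the metric: the order to which harmonic functions satisfy the mean value property.

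### 1.1 Prior and Related Work

The pointwise bias of the graph Laplacian is $O(t)$; see Singer [17]. Spectral rates have been obtained by many authors, including Calder and García Trillos [5], Cheng and Wu [6] and Wahl [19]. For Gaussian kernels, [6] gives eigenvector bias $O(t)$ and, from $n$ samples, error $n^{-2/(k+6)}$ up to logarithms. Bae and Polonik [1] use relative form bounds for the normalized operator and also obtain bias $O(t)$. García Trillos, Li and Venkatraman [8] establish the minimax rate $n^{-2/(k+4)}$ over a class of manifolds and densities.

The closest result of higher order is due to Wormell and Reich [21]. On flat tori with nonuniform density, they improve the bias from $O(t)$ to $O(t^2)$ by changing the normalization. We keep the algorithm fixed and allow arbitrary metrics. We know of no earlier result that gives orders above one for arbitrary metrics, or lower bounds valid for all embeddings.

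Our proofs draw on several sources. Curvature expansions comparing the Gaussian and heat kernels appear in Smolyanov, von Weizsäcker and Wittich [18]. Willmore [20] characterized harmonic manifolds by the exact mean value property, and Gray and Willmore [9] characterized Einstein and super-Einstein manifolds by approximate versions. Besse [3] embedded certain compact harmonic manifolds so that chord length is a function of geodesic distance, which is a model for our construction. The construction itself uses Nash's spirals and free maps [14, 15], whose higher order versions were developed by Gromov [10].

## 2 Main Result

Throughout, $\mathcal M$ is a smooth closed connected Riemannian manifold of dimension $k\ge2$, with distance $d$, volume measure $\mu$ and Laplacian $\Delta=-\operatorname{div}\nabla$. For a smooth isometric embedding $\Phi:\mathcal M\to\mathbb R^N$, put

$$G_t(x,y)=(4\pi t)^{-k/2}e^{-\|\Phi(x)-\Phi(y)\|^2/4t},\qquad \mathbf L_tf(x)=\frac1t\int_{\mathcal M}G_t(x,y)\,(f(x)-f(y))\,d\mu_y .$$

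Let $\lambda$ be an eigenvalue of $\Delta$, with eigenspace $\mathcal E_\lambda$ and orthogonal projection $\mathbf P_\lambda$. Let $2\eta$ be its distance to the rest of the spectrum, and let $\mathbf P^t_\lambda$ be the spectral projection of $\mathbf L_t$ for $(\lambda-\eta,\lambda+\eta)$. The *bias* and the *order* of the embedding are

$$\varepsilon_\lambda(t)=\|\mathbf P^t_\lambda-\mathbf P_\lambda\|,\qquad \nu(\Phi)=\sup\{m\in\mathbb N:\ \varepsilon_\lambda(t)=O(t^m)\text{ for each }\lambda\}.$$

For a simple eigenvalue, $\varepsilon_\lambda(t)$ is the sine of the $L^2$ angle between the true and approximate eigenfunctions.

The *mean value order* $\mathfrak m(\mathcal M)$ is the supremum of the integers $m$ with the following property. For every $x$, and every function $h$ harmonic near $x$, the average of $h$ over the geodesic sphere of radius $r$ about $x$ is $h(x)+O(r^{2m})$.

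A *Killing tensor* is a smooth function on $T\mathcal M$ that is a homogeneous polynomial on the fibers and is invariant under the geodesic flow. Our lower bound uses the following condition.

**(K)** Every Killing tensor of even degree $2j$ is a constant multiple of $|v|^{2j}$.

This condition is generic [13]. It holds whenever the geodesic flow has a dense orbit in the unit tangent bundle, in particular in negative curvature. It also holds on every surface of negative Euler characteristic [12].

**Theorem 2.1**

*(a) For every integer $m\le\mathfrak m(\mathcal M)$ there is a smooth isometric embedding $\Phi$ of $\mathcal M$ in some $\mathbb R^N$ with $\nu(\Phi)\ge m$.*

*(b) If (K) holds, every smooth isometric embedding satisfies $\nu(\Phi)\le\mathfrak m(\mathcal M)$. Hence in this case*

$$\sup_\Phi\nu(\Phi)=\mathfrak m(\mathcal M).$$

We call $\mathcal M$ *Einstein* if $\mathrm{Ric}$ is a constant multiple of the metric, and *super-Einstein* if, in addition, so is $R_{iabc}R_j{}^{abc}$. It is *locally harmonic* if the volume density in normal coordinates is radial near every center.

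**Corollary 2.2** *Every $\mathcal M$ has an isometric embedding of order at least $2$. If (K) holds, then:*

1. *an embedding of order at least $3$ exists if and only if $\mathcal M$ is Einstein;*
2. *an embedding of order at least $4$ exists if and only if $\mathcal M$ is super-Einstein;*
3. *embeddings of arbitrarily high order exist if and only if $\mathcal M$ is locally harmonic.*

*In particular, a negatively curved $\mathcal M$ has embeddings of arbitrarily high order if and only if it is locally symmetric.*

In codimension one the answer is different, and (K) is not needed.

**Theorem 2.3** *If $N=k+1$, then $\nu(\Phi)=1$ unless $\Phi(\mathcal M)$ is a round sphere, in which case $\nu(\Phi)=\infty$.*

**Note 1:** A finite order is not caused by a few exceptional eigenfunctions. By Theorem 3.1 below, $\varepsilon_\lambda(t)\sim c_\lambda t^{\nu(\Phi)}$ with $c_\lambda>0$ for a positive proportion of the spectrum.

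**Note 2:** Some condition is needed in Theorem 2.1(b). For the product embedding $S^1\times S^2\subset\mathbb R^5$, the operator $\mathbf L_t$ commutes with $\Delta$, although $\mathfrak m=2$.

**Note 3:** The embeddings are constructed from the metric, and we do not estimate their dimension. They show what the algorithm can achieve on favorable data, but they do not give a procedure for improving an unknown embedding.

## 3 Structure of the proof

The proof has three parts. The first reduces the problem to a statement about differential operators. The second decides which squared chord lengths would make that statement true. The third realizes those chord lengths by an embedding.

**Part 1.** On smooth functions, $\mathbf L_t$ has an asymptotic expansion $\sum_{j\ge0}t^j\mathbf L^{(j)}$ in symmetric differential operators, with $\mathbf L^{(0)}=\Delta$.

**Theorem 3.1** *Let $m\ge1$, and suppose that $\mathbf L^{(j)}$ commutes with $\Delta$ for all $j<m$. Then*

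$$\varepsilon_\lambda(t)=c_\lambda t^m+O(t^{m+1}),\qquad c_\lambda=\|(\Delta-\lambda)^{-1}(\mathbf 1-\mathbf P_\lambda)\mathbf L^{(m)}\mathbf P_\lambda\|.$$

*If $\mathbf L^{(m)}$ does not commute with $\Delta$, then $c_\lambda>0$ for a set of eigenvalues of positive lower density, counted with multiplicity. Consequently $\nu(\Phi)=\inf\{j:[\Delta,\mathbf L^{(j)}]\neq0\}$.*

The same constant governs the graph. Suppose $\operatorname{vol}(\mathcal M)=1$, and let $x_1,\dots,x_n$ be independent uniform samples. The graph Laplacian on $\mathbb R^n$ is

$$(\hat{\mathbf L}_{t,n}u)_i=\frac1{nt}\sum_jG_t(x_i,x_j)(u_i-u_j).$$

Let $\hat\varepsilon_\lambda(t,n)$ be the norm distance between its spectral projection for $(\lambda-\eta,\lambda+\eta)$ and the orthogonal projection onto $\{(e(x_i))_{i\le n}:e\in\mathcal E_\lambda\}$.

**Theorem 3.2** *Under the hypothesis of Theorem 3.1, if $t\to0$ and $nt^{k/2+2}/\log n\to\infty$, then*

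$$\hat\varepsilon_\lambda(t,n)=c_\lambda t^m+O_{\mathbb P}\big(t^{m+1}+(nt^{k/2+1})^{-1/2}\big).$$

**Part 2.** A *phase* is a smooth symmetric function $D(x,y)$, defined near the diagonal, with $D=d^2+O(d^3)$. It determines differential operators $\mathbf A^D_j$ by

$$(4\pi t)^{-k/2}\int e^{-D(x,y)/4t}f(y)\,d\mu_y\ \sim\ \sum_{j\ge0}t^j\mathbf A^D_jf(x),\tag{1}$$

where the integral is over a small fixed ball about $x$. Let $\mathcal R$ be the space of operators $p(\Delta)+u$, where $p$ is a polynomial with constant real coefficients and $u$ is multiplication by a smooth real function. The following theorem is the central step.

**Theorem 3.3** *Let $m\ge2$. A phase $D$ with $\mathbf A^D_0,\dots,\mathbf A^D_m\in\mathcal R$ exists if and only if $m\le\mathfrak m(\mathcal M)$.*

**Part 3.** A phase need not be a squared chord length. However, the property in Theorem 3.3 survives a reparametrization of $D$, and this freedom is sufficient.

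**Theorem 3.4** *For every phase $D$ and every integer $p\ge1$, there are a polynomial $F(s)=s+O(s^2)$ and a smooth isometric embedding $\Phi$ with*

$$\|\Phi(x)-\Phi(y)\|^2=F(D(x,y))+O(d(x,y)^{2p+1}).$$

For $m\ge 2$, the parts fit together as follows. Condition (K) is used only to reverse the last arrow.

$$m\le\mathfrak m(\mathcal M)\iff \exists\,\Phi:\ \mathbf L^{(0)},\dots,\mathbf L^{(m-1)}\in\mathbb R[\Delta]\ \Longrightarrow\ \exists\,\Phi:\ \nu(\Phi)\ge m .$$

**Notation:**

1. Operators are written in bold and kernels in ordinary capitals. Functions are real valued. Constants may depend on $\mathcal M$, $\Phi$, $\lambda$ and fixed smooth test functions.
2. Once $x$ is fixed, we write $y=\exp_xv$, $r=|v|$ and $d\mu=\theta\,dv$. Functions of $(x,y)$ are then regarded as functions of $y$.
3. We write $u^*(x,y)=u(y,x)$, $\mathbf A_j=\mathbf A_j^{d^2}$, and $\mathbf A^D_j=0$ for $j<0$.

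## 4 Spectral Expansion of Functional Approximations

### 4.1 Main Objects

Fix $x$. A *phase at $x$* is a smooth function $D=r^2+O(r^3)$ near $x$. Write $[f]^D_t$ for the left side of (1), and regard each $\mathbf A^D_j$ as a linear functional at $x$.

Taylor's formula gives $D=v^TB(v)v$ with $B$ smooth and symmetric. In the Morse coordinates $w=B(v)^{1/2}v$ we have $D=|w|^2$ and $d\mu=\Theta\,dw$, where $\Theta(0)=1$. If $D=r^2+O(r^p)$, then $w=v+O(r^{p-1})$.

Expanding $\Theta f$ in these coordinates proves (1), with

$$\mathbf A^D_jf=\frac1{j!}\Big(\sum_i\partial_{w_i}^2\Big)^j(\Theta f)(0).$$

Thus $\mathbf A^D_j$ has order $2j$ and the same leading part as $(-\Delta)^j/j!$. In polar coordinates the same formula reads

$$\operatorname*{average}_{|w|=s}\,\Theta f\ \sim\ \sum_j\frac{s^{2j}}{\gamma_j}\mathbf A^D_jf,\qquad \gamma_j=\prod_{i=1}^j(4i+2k-4).\tag{2}$$

**Lemma 4.1** *Let $D$ be a phase at $x$. For $j\ge0$,*

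$$\mathbf A^D_j(Df)=(4j+2k-4)\,\mathbf A^D_{j-1}f,\tag{3}$$

$$-16\,\mathbf A^D_{j-1}(\Delta f)=\mathbf A^D_{j+1}(|\nabla D|^2f)+4\,\mathbf A^D_j(f\Delta D).\tag{4}$$

*If $F(s)=s+O(s^2)$ is smooth, there are constants $c_{ij}$, depending only on $F$ and $k$, with*

$$\mathbf A_j^{F(D)}=\mathbf A^D_j+\sum_{i<j}c_{ij}\mathbf A^D_i.\tag{5}$$

*If $\delta=O(r^p)$ with $p\ge3$, and $f=O(r^q)$, then*

$$[f]^{D+\delta}_t=[f]^D_t-\frac1{4t}[\delta f]^D_t+O(t^{p-2+q/2}).\tag{6}$$

PROOF: Equation (3) follows from (2). For (4), apply Green's formula and compare coefficients of $t^{j-1}$, using

$$\Delta e^{-D/4t}=-\Big(\frac{|\nabla D|^2}{16t^2}+\frac{\Delta D}{4t}\Big)e^{-D/4t}.$$

The boundary terms are exponentially small.

For (5), integrate (2) against the radial weight $(4\pi t)^{-k/2}e^{-F(|w|^2)/4t}$. The term $s^{2i}/\gamma_i$ contributes a series in $t$ that begins with $t^i$.

For (6), use $|e^{-z}-1+z|\le z^2e^{|z|}$ with $z=\delta/4t$, on a ball where $|\delta|\le D/2$. □

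For a phase on $\mathcal M$, all these constructions are smooth and uniform in $x$. Since the kernel in (1) is symmetric, the formal adjoint of $f\mapsto\mathbf A^D_j(uf)$ is $f\mapsto\mathbf A^D_j(u^*f)$, for any smooth $u(x,y)$. In particular, $\mathbf A^D_j$ is symmetric. The operator $\mathbf A^D_1+\Delta$ is real, symmetric and of order at most one, so it is a multiplication operator.

Now take $D=\|\Phi(x)-\Phi(y)\|^2$. The kernel $G_t$ is exponentially small away from the diagonal. Hence, for smooth $f$, we have $\mathbf L_tf\sim\sum t^j\mathbf L^{(j)}f$ uniformly on $\mathcal M$, where

$$\mathbf L^{(j)}f=(\mathbf A^D_{j+1}1)\,f-\mathbf A^D_{j+1}f.\tag{7}$$

We also need a sharp form of the comparison in [2]. Let $\mathbf R_t=(\mathbf 1-\mathbf H_t)/t-\mathbf L_t$. Let $\mathrm{II}$ be the second fundamental form, and let $X_1,\dots,X_k$ be an orthonormal frame.

**Proposition 4.2** *For every $\Phi$ there are $c,C>0$ such that, for small $t$,*

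$$ct\le\sup_{f\in L^2\text{ nonconstant}}\frac{|\langle\mathbf R_tf,f\rangle|}{\langle\frac{\mathbf 1-\mathbf H_t}{t}f,f\rangle}\le Ct.\tag{8}$$

*Moreover, $\mathbf L^{(1)}f=-\frac12\Delta^2f-\operatorname{div}(T\nabla f)$, where*

$$T(\xi,\xi)=\sum_i\|\mathrm{II}(\xi,X_i)\|^2+\frac{2\|\mathrm{II}\|^2-\|\operatorname{tr}\mathrm{II}\|^2}{4}\,|\xi|^2.\tag{9}$$

Thus the best exponent in Theorem 4.3 of [2] is $1$ for every embedding, and that comparison alone cannot detect higher orders. For related upper estimates see [1, 19].

### 4.2 Proof of Proposition 4.2

Let $H_t$ be the heat kernel, and put $E_t=(4\pi t)^{-k/2}e^{-d^2/4t}$. We use the standard expansions [16, 18]

$$H_t\sim E_t\,(u_0+tu_1+\cdots),\qquad u_0=1+\tfrac1{12}\mathrm{Ric}(v,v)+O(r^3),\qquad u_1(x,x)=\tfrac16\mathrm{Scal}(x),$$

$$\|\Phi(x)-\Phi(y)\|^2=r^2-\tfrac1{12}\|\mathrm{II}(v,v)\|^2+O(r^5).$$

Take enough terms in the first expansion to make its remainder uniformly $O(t^3)$. In a sufficiently small fixed neighborhood of the diagonal, we obtain

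$$G_t-H_t=tE_t\,Q_x\big(v/\sqrt{2t}\big)+O(t^{3/2}E_{2t}+t^3),\tag{10}$$

$$Q_x(z)=\tfrac1{12}\|\mathrm{II}(z,z)\|^2-\tfrac16\mathrm{Ric}(z,z)-\tfrac16\mathrm{Scal}.$$

Here powers of $r/\sqrt t$ and a factor $e^{Cr^4/t}$ have been absorbed in passing from $E_t$ to $E_{2t}$. In this neighborhood $E_{2t}\le C(H_{2t}+t^3)$, and outside it $G_t$ and $H_t$ are $O(t^3)$. Hence $|G_t-H_t|\le C(tH_{2t}+t^3)$ everywhere.

Since $\mathbf H_t1=1$,

$$\langle\mathbf R_tf,f\rangle=\frac1{2t}\iint(H_t-G_t)(x,y)\,(f(x)-f(y))^2\,d\mu_x\,d\mu_y.\tag{11}$$

For $f$ of mean zero, it follows that

$$|\langle\mathbf R_tf,f\rangle|\le C\langle(\mathbf 1-\mathbf H_{2t})f,f\rangle+Ct^2\|f\|^2\le C'\langle(\mathbf 1-\mathbf H_t)f,f\rangle .$$

The last step uses $\mathbf 1-\mathbf H_{2t}\le2(\mathbf 1-\mathbf H_t)$ and the spectral gap of $\Delta$. Both forms in (8) are unchanged by adding a constant to $f$, so the upper bound follows.

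For the lower bound, choose $x$ with $\mathrm{II}_x\ne0$, which is possible because $\mathcal M$ is compact. Then $Q_x$ is a nonzero even polynomial. Given $\psi\in C_c^\infty(\mathbb R^k)$, define $f_t(\exp_x(\sqrt{2t}\,u))=\psi(u)$, extended by zero. With $\varphi$ the standard Gaussian density, (10) and (11) give

$$(2t)^{-k/2}\langle\mathbf R_tf_t,f_t\rangle\to-\frac12\iint\varphi(z)Q_x(z)\,(\psi(u+z)-\psi(u))^2\,dz\,du .$$

The limiting form has Fourier multiplier $\widehat{\varphi Q_x}(\xi)-\widehat{\varphi Q_x}(0)$. This is not identically zero, so the limit is nonzero for some $\psi$. The denominator in (8) is at most $\|f_t\|^2/t=O(t^{k/2-1})$, and the lower bound follows.

Finally, apply (10) and (11) to a fixed smooth $f$. This gives the stated form of $\mathbf L^{(1)}$, with $T(\xi,\xi)=\mathbb E[Q_x(Z)\langle Z,\xi\rangle^2]$ for a standard Gaussian vector $Z$. Put $a=\sum_i\|\mathrm{II}(\xi,X_i)\|^2$ and $b=\langle\operatorname{tr}\mathrm{II},\mathrm{II}(\xi,\xi)\rangle$. Wick's formula gives

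$$\mathbb E\big[\|\mathrm{II}(Z,Z)\|^2\langle Z,\xi\rangle^2\big]=(\|\operatorname{tr}\mathrm{II}\|^2+2\|\mathrm{II}\|^2)|\xi|^2+4b+8a,$$

$$\mathbb E\big[\mathrm{Ric}(Z,Z)\langle Z,\xi\rangle^2\big]=\mathrm{Scal}\,|\xi|^2+2\,\mathrm{Ric}(\xi,\xi).$$

The Gauss equations $\mathrm{Ric}(\xi,\xi)=b-a$ and $\mathrm{Scal}=\|\operatorname{tr}\mathrm{II}\|^2-\|\mathrm{II}\|^2$ now yield (9). □

### 4.3 Proof of Theorem 3.1

By (8), the $i$th min–max value of $\mathbf L_t$ is $(1+O(t))(1-e^{-t\lambda_i})/t$, which tends to $\lambda_i$. Hence the bottom of the essential spectrum tends to infinity, and $\mathbf P^t_\lambda$ has rank $\dim\mathcal E_\lambda$ for small $t$.

Define three operators on $\mathcal E_\lambda$:

$$\mathbf U=-(\Delta-\lambda)^{-1}(\mathbf 1-\mathbf P_\lambda)\mathbf L^{(m)},\qquad \mathbf J_t=\mathbf 1+t^m\mathbf U,\qquad \mathbf M_t=\sum_{j\le m}t^j\mathbf P_\lambda\mathbf L^{(j)}.$$

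The range of $\mathbf U$ consists of smooth functions orthogonal to $\mathcal E_\lambda$. Since $\mathbf L^{(j)}$ preserves $\mathcal E_\lambda$ for $j<m$, we have, uniformly on $\mathcal M$,

$$\mathbf L_t\mathbf J_te=\mathbf M_te+t^m\lambda\mathbf Ue+O(t^{m+1})=\mathbf J_t\mathbf M_te+O(t^{m+1}).\tag{12}$$

Put $\mathbf Y=(\mathbf 1-\mathbf P^t_\lambda)\mathbf J_t$. By the spectral theorem,

$$\eta\|\mathbf Y\|\le\|(\mathbf L_t-\lambda)\mathbf Y\|\le\|\mathbf Y\|\,\|\mathbf M_t-\lambda\|+\|\mathbf L_t\mathbf J_t-\mathbf J_t\mathbf M_t\|.\tag{13}$$

As $\mathbf M_t\to\lambda$, we get $\|\mathbf Y\|=O(t^{m+1})$. The ranges of $\mathbf P^t_\lambda$ and $\mathbf J_t$ have the same dimension, so their orthogonal projections differ by $O(t^{m+1})$. The largest angle between the range of $\mathbf J_t$ and $\mathcal E_\lambda$ is $\arctan(t^m\|\mathbf U\|)$. This proves the expansion.

Now suppose that $\mathbf C=[\Delta,\mathbf L^{(m)}]$ is nonzero, and let $s$ be its order. For an orthonormal eigenbasis $(e_i)$, the local Weyl law [22] gives

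$$\sum_{\lambda_i\le\Lambda}\|\mathbf Ce_i\|^2\sim c\,\Lambda^{k/2+s}.$$

Here $c$ is a positive multiple of the integral of the squared modulus of the principal symbol, so $c>0$. By elliptic regularity, each term is $O(\Lambda^s)$. Thus at least $c'\Lambda^{k/2}$ terms are nonzero, which is a positive proportion. For $e\in\mathcal E_\lambda$ we have $\mathbf Ce=(\Delta-\lambda)\mathbf L^{(m)}e$, so $\mathbf Ce\ne0$ implies $c_\lambda>0$. □

## 5 Phases and the Mean Value Property

### 5.1 Main Objects and Outline of the Proof

Fix $x$. Let $V_j$ be the span of the functionals $f\mapsto\Delta^if(x)$ for $0\le i\le j$. By (2), the mean value property of order $m$ at $x$ is equivalent to

$$\mathbf A_jh=0\quad\text{for all }j<m\text{ and all }h\text{ harmonic near }x\text{ with }h(x)=0.\tag{14}$$

Theorem 3.3 follows at once from the next two propositions, in which $m\ge2$.

**Proposition 5.1** *If a phase $D$ at $x$ satisfies $\mathbf A^D_j\in V_j$ for all $j\le m$, then (14) holds at $x$.*

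**Proposition 5.2** *If (14) holds at every point, there is a phase $D$ with $\mathbf A^D_j\in\mathcal R$ for all $j\le m$.*

Both proofs use the ideals

$$I^D_p=\{u:\ \mathbf A^D_j(uf)=0\text{ for all smooth }f\text{ and all }j<p\},\qquad I_p=I_p^{r^2}.$$

By (5), $I_p^{F(D)}=I^D_p$.

To describe these ideals, decompose the Taylor series of $u$ into components $|w|^{2b}Y_\ell(w)$, where $Y_\ell$ is a homogeneous harmonic polynomial of degree $\ell$. The function $\Theta f$ is arbitrary, so (2) and the orthogonality of spherical harmonics give

$$u\in I^D_p\iff\text{all components of }u\text{ with }b+\ell<p\text{ vanish}.\tag{15}$$

In particular, membership can be tested one degree at a time. Every element of $I^D_p$ is $O(r^p)$, and every smooth function that is $O(r^{2p-1})$ belongs to $I^D_p$.

### 5.2 Proof of the Obstruction (Proposition 5.1)

We show that $D$ nearly solves the eikonal equation, and then that it is close to a function of $r^2$. Only Taylor series at $x$ matter, and we represent formal series by smooth functions when convenient.

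*Step 1: the eikonal equation.* Call $u$ *balanced* if $\mathbf A^D_ju=0$ for every $j$. By (3), a balanced function remains balanced after multiplication by a function of $D$. Also, $\mathbf A^D_j(D^i)$ is $0$ for $j<i$ and $\gamma_i$ for $j=i$. Hence every function is the sum of a function of $D$ and a balanced function. Write

$$|\nabla D|^2=a(D)+\alpha,\qquad \Delta D=\tilde a(D)+\tilde\alpha,$$

with $\alpha$ and $\tilde\alpha$ balanced. Since $|\nabla D|^2=4D+O(r^3)$, we have $a(s)=4s+O(s^2)$.

The functionals $\mathbf A^D_0,\dots,\mathbf A^D_m$ have distinct orders, so they form a basis of $V_m$. For $j\le m$, the functional $\mathbf A^D_{j-1}\circ\Delta$ lies in $V_m$ and therefore annihilates balanced functions. Thus (4) gives, for balanced $f$,

$$\mathbf A^D_{j+1}(\alpha f)+4\,\mathbf A^D_j(\tilde\alpha f)=0,\qquad0\le j\le m.\tag{16}$$

If $f$ is a function of $D$, both terms vanish. So (16) holds for every $f$.

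For $j<m$, apply (16) with index $j+1$ to the function $Df$. By (3),

$$(4j+2k+4)\,\mathbf A^D_{j+1}(\alpha f)+4(4j+2k)\,\mathbf A^D_j(\tilde\alpha f)=0.$$

Together with (16), this forces $\mathbf A^D_{j+1}(\alpha f)=0$. Since also $\alpha(x)=0$, we conclude that $\alpha\in I^D_{m+1}$.

The function $F(s)=\big(\int_0^sa(\sigma)^{-1/2}d\sigma\big)^2=s+O(s^2)$ satisfies $(F')^2a=4F$. Replace $D$ by $F(D)$. By (5) the hypothesis is preserved, and we now have

$$|\nabla D|^2-4D\in I^D_{m+1}.\tag{17}$$

*Step 2: comparison with $r^2$.* Put $\delta=D-r^2=O(r^3)$. The Gauss lemma gives

$$|\nabla D|^2-4D=4(r\partial_r-1)\delta+|\nabla\delta|^2.\tag{18}$$

If the Taylor series of $\delta$ starts in degree $p\ge3$, so does the right side, because $2p-2>p$. By (17), $\delta=O(r^{m+1})$. Hence $|\nabla\delta|^2=O(r^{2m})$ and $w=v+O(r^m)$.

In a series that vanishes to order $m+1$, substituting $v$ for $w$ changes only terms of degree at least $2m$. So (15), (17) and (18) show that $(r\partial_r-1)\delta\in I_{m+1}+O(r^{2m})$. The operator $r\partial_r-1$ multiplies terms of degree $p$ by $p-1$, and therefore

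$$\delta\in I_{m+1}+O(r^{2m}).$$

*Step 3: harmonic functions.* Let $h$ be harmonic near $x$, with $h(x)=0$. Then $\delta h\in I_{m+1}$, so $[\delta h]^{r^2}_t=O(t^{m+1})$. Equation (6), with $p=m+1$ and $q=1$, yields

$$[h]^D_t=[h]^{r^2}_t+O(t^{m-1/2}).$$

Thus $\mathbf A_jh=\mathbf A^D_jh$ for $j<m$. The right side vanishes because $\mathbf A^D_j\in V_j$. □

### 5.3 Construction of the Phase (Proposition 5.2)

Let $\rho=r\partial_r\log\theta$. Then $|\nabla r^2|^2=4r^2$ and $\Delta r^2=-2k-2\rho$, so (3) and (4) give

$$j\,\mathbf A_jf=-\mathbf A_{j-1}(\Delta f)+\tfrac12\mathbf A_j(\rho f).\tag{19}$$

By solving a triangular system, write $\rho=b_x(r^2)+\beta$, where $b_x$ is a polynomial of degree less than $m$ and $\mathbf A_j\beta=0$ for $j<m$. The coefficients of $b_x$ are smooth in $x$, and $b_x(0)=0$. In particular, $\beta(x,y)$ is smooth near the diagonal.

**Lemma 5.3** *Condition (14) holds at $x$ if and only if $\beta\in I_m$. In that case $\mathbf A_j\in V_j$ for $j<m$, and $\mathbf A_m-\mathbf B\in V_m$, where $\mathbf Bf=\frac1{2m}\mathbf A_m(\beta f)$.*

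PROOF: Suppose $\beta\in I_m$. By (3), the functional $f\mapsto\mathbf A_j(b_x(r^2)f)$ is a combination of the $\mathbf A_i$ with $i<j$. Induction in (19) gives the assertions about $\mathbf A_j$ and $\mathbf A_m$, and (14) follows.

Conversely, assume (14), and let $j<m$. By (19) and (3), $\mathbf A_j(\beta h)=0$ for harmonic $h$ vanishing at $x$. This also holds for $h=1$, by the choice of $\beta$. Using (3) again, we get $\mathbf A_j(\beta r^{2b}h)=0$ for all $b\ge0$ and all $h$ harmonic near $x$.

It remains to check that the functions $r^{2b}h$ span the jets at $x$ of any given finite order. In Euclidean space, finitely many products $r^{2b}Y_\ell$ do so. Rescale a small normal ball about $x$ to unit size. As its radius tends to zero, the metric tends smoothly to the Euclidean one, and the harmonic function with boundary values $Y_\ell$ tends smoothly to $Y_\ell$. Spanning is an open condition, so the claim follows. □

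We now prove the proposition. The lemma and the recursion (19) give

$$\mathbf A_m=\sum_{i\le m}c_i(x)\Delta^i+\mathbf B,$$

with smooth coefficients $c_i$.

*Step 1: the coefficients $c_i$ are constant for $i\ge2$.* The operators $f\mapsto\mathbf A_j(\beta f)$ vanish for $j<m$. So do their adjoints, which means that $\beta^*\in I_m$ at every point. By (3), both $\mathbf Bf(x)$ and $\mathbf B^*f(x)$ then vanish whenever $f$ is a smooth multiple of $d(x,\cdot)^2$ near $x$.

Since $\mathbf A_m$ is symmetric,

$$\sum_i[c_i,\Delta^i]=\mathbf B^*-\mathbf B.$$

Let $i$ be the largest index for which $c_i$ is nonconstant, and suppose $i\ge2$. The leading part of the left side is a nonzero multiple of $\nabla_{\nabla c_i}\Delta^{i-1}$. Apply both sides at $x$ to $f=r^{2i-2}\langle\nabla c_i(x),v\rangle$. The left side gives a nonzero multiple of $|\nabla c_i(x)|^2$, and the right side gives zero. As $x$ is arbitrary, this is a contradiction.

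For $\mathbf A_j$ with $j<m$ there is no term $\mathbf B$, so the same argument also covers $i=1$. Hence

$$\mathbf A_j\in\mathcal R\quad(j<m),\qquad \mathbf A_m-c_1\Delta-\mathbf B\in\mathcal R.\tag{20}$$

*Step 2: cancellation of the two remaining terms.* Define

$$\delta(x,y)=\frac{d^2\beta}{m(2m+k)}-\frac{4\gamma_1}{\gamma_{m+1}}\,c_1(x)\,d^{2m},\qquad \mathbf K_jf=-\tfrac14\mathbf A_{j+1}(\delta f).$$

Since $\beta\in I_m$ and $m\ge2$, we have $\delta=O(d^{m+2})$. By (3), $\mathbf K_j$ is zero for $j<m-1$ and is a multiplication operator for $j=m-1$. For $j=m$ we get

$$\mathbf K_m=-\mathbf B+c_1\mathbf A_1 .$$

Because $\mathbf A_1+\Delta$ is a multiplication operator, (20) shows that $\mathbf A_j+\mathbf K_j\in\mathcal R$ for $j\le m$. Elements of $\mathcal R$ are symmetric, so $\mathbf A_j+\mathbf K_j^*\in\mathcal R$ as well.

Take the phase $D=d^2+\frac12(\delta+\delta^*)$. If $f(x)=0$, then (6), with $p=m+2$ and $q=1$, has remainder $O(t^{m+1/2})$. Therefore

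$$\mathbf A^D_jf(x)=\big(\mathbf A_j+\tfrac12(\mathbf K_j+\mathbf K^*_j)\big)f(x),\qquad j\le m.$$

This holds for every $x$, so the two operators differ by a multiplication operator. Thus $\mathbf A^D_j\in\mathcal R$ for $j\le m$. □

## 6 Construction of Embeddings

For a smooth map $\Psi$ from $\mathcal M$ to a Euclidean space, put $K_\Psi(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Let $\mathcal X_j$ be the space of jets of order $2j$, along the diagonal, of smooth symmetric functions. Let $\mathcal C_j\subset\mathcal X_j$ consist of the jets of all the kernels $K_\Psi$. Scaling and direct sums of maps show that $\mathcal C_j$ is a convex cone.

Taylor expansion in $v$ identifies jets along the diagonal with smooth sections of $\bigoplus_{i\le2j}\mathrm{Sym}^iT^*\mathcal M$. We use the $C^\infty$ topology. Exchanging $x$ and $y$ acts on these sections as a linear differential operator. Hence $\mathcal X_j$ is a tame direct summand of the space of sections, and so is a tame Fréchet space.

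We use the following form of the Nash–Moser theorem [11, Part III, Theorem 1.1.3]. *A smooth tame map between tame Fréchet spaces is locally surjective on any open set where its derivative has a smooth tame family of right inverses.* Nonlinear differential operators on a closed manifold are smooth tame maps [11].

Call $\Psi$ *$2j$-free* if the vectors $\partial^\alpha\Psi(x)$, $0\le|\alpha|\le2j$, are linearly independent at every point. This is an open condition. An example is the map formed by all monomials of degree at most $2j$ in the coordinates of any embedding.

**Lemma 6.1** *If $\Psi$ is $2j$-free, the jet of $K_\Psi$ is an interior point of $\mathcal C_j$.*

PROOF: The derivative of $\Psi\mapsto K_\Psi$ sends $\dot\Psi$ to the jet of

$$\langle\dot\Psi(x),\Psi(y)\rangle+\langle\Psi(x),\dot\Psi(y)\rangle.$$

Given $J\in\mathcal X_j$, let $\dot\Psi(x)$ be the solution of least norm of

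$$\langle\dot\Psi(x),\partial^\alpha\Psi(x)\rangle=\tfrac12\,\partial^\alpha_yJ(x,y)\big|_{y=x},\qquad|\alpha|\le2j.$$

This system is solvable by freeness, and its solution set does not depend on the coordinates. The first summand of the derivative then has jet $J/2$. Exchanging $x$ and $y$ shows that the second does too.

This right inverse is a differential operator in $(\Psi,J)$, linear in $J$. The Nash–Moser theorem therefore applies. □

**Lemma 6.2** *Let $j\ge1$, and let $S_x(v)$ be a smooth field of homogeneous polynomials of degree $2j$. For all large $c$, the jet $S+(-1)^jc|v|^{2j}$ belongs to the closure of $\mathcal C_j$.*

PROOF: For smooth functions $a$ and $\phi$, consider the spiral

$$\Psi_\omega=\sqrt{(2j)!}\ \omega^{-j}a\,(\cos\omega\phi,\ \sin\omega\phi).$$

Its kernel is $(2j)!\,\omega^{-2j}a(x)a(y)\cos\big(\omega(\phi(x)-\phi(y))\big)$. The jet of order $2j$ of this kernel is a polynomial in $\omega^{-2}$, with constant term $(-1)^ja^2\,d\phi(v)^{2j}$. Letting $\omega\to\infty$ places that term in $\overline{\mathcal C_j}$.

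It remains to write $|v|^{2j}+(-1)^jS/c$ as a finite sum of terms $a^2d\phi(v)^{2j}$. At a given point, the $2j$th powers of unit covectors span the forms of degree $2j$, and their average is a positive multiple of $|v|^{2j}$. So $|v|^{2j}$ is interior to the convex cone that they generate. It is therefore a combination, with strictly positive coefficients, of finitely many such powers that span.

Extend these covectors as differentials of smooth functions. On a neighborhood of the point, and for all large $c$, the form $|v|^{2j}+(-1)^jS/c$ is a combination of their powers with smooth positive coefficients. A finite partition of unity of the form $\sum\chi_i^2=1$ completes the proof. □

PROOF: [Theorem 3.4] We choose positive constants $c_1,c_2,\dots$ so that, for each $j$, the jet of

$$J_j=1+\sum_{i=1}^j(-1)^ic_iD^i$$

is interior to $\mathcal C_j$. For $j=0$ this holds because $\mathcal C_0$ contains all positive functions.

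Assume it holds for $j-1$, and let $\Psi_0$ be $2j$-free. For small $\epsilon>0$ there is a map $\Psi_1$ with

$$J_{j-1}-\epsilon K_{\Psi_0}-K_{\Psi_1}=O(d^{2j-1}).$$

The left side is symmetric, while a leading term of odd degree would change sign when $x$ and $y$ are exchanged. Its jet of order $2j$ is therefore a homogeneous form $S$ of degree $2j$. In $\mathcal X_j$ we have

$$J_j=\epsilon K_{\Psi_0}+\big(K_{\Psi_1}+S+(-1)^jc_j|v|^{2j}\big).$$

The first term is interior to $\mathcal C_j$ by Lemma 6.1. For large $c_j$, the second lies in $\overline{\mathcal C_j}$ by Lemma 6.2. The sum of an interior point of a convex cone and a point of its closure is interior. This completes the induction.

Now let $\Psi_2$ be any smooth embedding. For small $\epsilon>0$, the jet of $J_p-\epsilon K_{\Psi_2}$ equals the jet of some $K_{\Psi_3}$. The map $\Psi=(\sqrt\epsilon\,\Psi_2,\Psi_3)$ is an embedding with $K_\Psi=J_p+O(d^{2p+1})$. In particular $\|\Psi(x)\|=1$, and

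$$\|\Psi(x)-\Psi(y)\|^2=2-2J_p+O(d^{2p+1}).$$

Since $2-2J_p=2c_1D+O(D^2)$, the map $\Phi=\Psi/\sqrt{2c_1}$ has the required expansion. Its quadratic term shows that $\Phi$ is isometric. □

## 7 Spectral Expansion of Empirical Approximation

We use one earlier result. If $t\to0$ and $nt^{k/2+2}/\log n\to\infty$, then for each fixed $i$ the $i$th eigenvalue of $\hat{\mathbf L}_{t,n}$ converges in probability to $\lambda_i$ [19, Corollary 1].

PROOF: [Theorem 3.2] Give $\mathbb R^n$ the norm $\|u\|_n^2=\frac1n\sum u_i^2$, and let $\mathbf S_n$ denote restriction to the sample.

Fix a smooth $f$. Conditionally on $x_i$, the variables $t^{-1}G_t(x_i,x_j)(f(x_i)-f(x_j))$, $j\ne i$, are independent. Their mean is $\mathbf L_tf(x_i)=O(1)$, and their second moment is at most

$$Ct^{-2}\int G_t(x_i,y)^2\,d(x_i,y)^2\,d\mu_y\le C't^{-k/2-1}.$$

Hence

$$\mathbb E\,\|\hat{\mathbf L}_{t,n}\mathbf S_nf-\mathbf S_n\mathbf L_tf\|_n^2\le\frac{C}{nt^{k/2+1}}.$$

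Apply this to a basis of the fixed finite dimensional space $\mathcal E_\lambda+\mathbf U\mathcal E_\lambda$. Together with (12), it gives

$$\|\hat{\mathbf L}_{t,n}\mathbf S_n\mathbf J_t-\mathbf S_n\mathbf J_t\mathbf M_t\|=O_{\mathbb P}(\sigma),\qquad\sigma=t^{m+1}+(nt^{k/2+1})^{-1/2}.$$

On the same space, $\mathbf S_n$ preserves inner products up to $O_{\mathbb P}(n^{-1/2})$.

With probability tending to one, the empirical spectral projection has rank $\dim\mathcal E_\lambda$. The argument in (13) then places it within $O_{\mathbb P}(\sigma)$ of the projection onto $\mathbf S_n\mathbf J_t\mathcal E_\lambda$. The distance from the latter to the projection onto $\mathbf S_n\mathcal E_\lambda$ is $c_\lambda t^m+O_{\mathbb P}(t^{m+1}+n^{-1/2})$. □

## 8 Main Theorems

PROOF: [Theorem 2.1] (a) We may assume $m\ge2$, since $\mathbf A_0\in V_0$ and $\mathbf A_1\in V_1$ imply $\mathfrak m(\mathcal M)\ge2$. Take $D$ from Theorem 3.3, and take $\Phi$ from Theorem 3.4 with $p=m+1$.

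By (5), $\mathbf A_j^{F(D)}\in\mathcal R$ for $j\le m$. By (6), changing a phase by $O(d^{2m+3})$ changes the integral in (1) by $O(t^{m+1/2})$, so it leaves these operators unchanged. Equation (7) now shows that $\mathbf L^{(0)},\dots,\mathbf L^{(m-1)}$ are polynomials in $\Delta$. Theorem 3.1 gives $\nu(\Phi)\ge m$.

(b) Under (K), every real symmetric differential operator that commutes with $\Delta$ is a polynomial in $\Delta$. Indeed, its order is even, say $2j$, and its principal symbol has zero Poisson bracket with $|\xi|^2$. The symbol is therefore a Killing tensor, and so equals $c|\xi|^{2j}$. Subtract $c\Delta^j$ and use induction on the order.

Suppose $\nu(\Phi)\ge m\ge2$. By Theorem 3.1 and the preceding observation, $\mathbf L^{(j)}\in\mathbb R[\Delta]$ for $j<m$. By (7), the squared chord length $D$ satisfies $\mathbf A^D_j\in\mathcal R$ for $j\le m$. Theorem 3.3 gives $m\le\mathfrak m(\mathcal M)$. □

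PROOF: [Corollary 2.2] We have seen that $\mathfrak m\ge2$. The other identifications are classical [9, 20], and two of them can be read from Lemma 5.3. By that lemma and (15), $\mathfrak m\ge m$ means that at every center $\rho$ has no component $r^{2b}Y_\ell$ with $\ell\ge1$ and $b+\ell<m$. We have

$$\rho=-\tfrac13\mathrm{Ric}(v,v)-\tfrac14(\nabla_v\mathrm{Ric})(v,v)+O(r^4).$$

For $m=3$, the condition says that the traceless Ricci tensor and $\nabla\mathrm{Scal}$ vanish. This is the Einstein condition.

Einstein metrics are analytic in normal coordinates [7]. Hence $\mathfrak m=\infty$ holds exactly when $\rho$, or equivalently $\theta$, is radial. The equivalence of $\mathfrak m\ge4$ with the super-Einstein condition is a theorem of Gray and Willmore [9]. Finally, a closed negatively curved manifold is locally harmonic if and only if it is locally symmetric [4]. □

PROOF: [Theorem 2.3] On a round sphere, $\mathbf L_t$ is rotation invariant and commutes with $\Delta$, so $\nu=\infty$. In general $\nu\ge1$, by Theorem 3.1.

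Suppose $\nu\ge2$. Then $\operatorname{div}(T\nabla\,\cdot\,)$ commutes with $\Delta$, so $T$ is a Killing tensor. Let $S$ be the shape operator and $\kappa_i$ the principal curvatures. By (9),

$$T(v,v)=|Sv|^2+q|v|^2,\qquad q=\tfrac12\sum_i\kappa_i^2-\tfrac14\Big(\sum_i\kappa_i\Big)^2.$$

The Killing equation is therefore

$$2\langle(\nabla_vS)v,Sv\rangle+|v|^2\,dq(v)=0.\tag{21}$$

Let $\Omega$ be the open set on which $S$ is definite. It contains any point farthest from the origin, so it is nonempty. Choose the normal on $\Omega$ so that all $\kappa_i>0$.

On an open dense subset of $\Omega$ there are smooth local orthonormal principal frames $X_i$. Put $q_l=X_lq$ and $C_{ijl}=\langle(\nabla_{X_l}S)X_i,X_j\rangle$. The tensor $C$ is symmetric by the Codazzi equation, and $C_{iil}=X_l\kappa_i$. Comparing coefficients in (21) gives

$$C_{lll}=-\frac{q_l}{2\kappa_l},\qquad C_{iil}=-\frac{q_l}{2(2\kappa_i+\kappa_l)}\quad(i\ne l),\qquad C_{ijl}=0\quad(i,j,l\text{ distinct}).\tag{22}$$

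Assume that $q_l\ne0$ on some open set. Put $s_i=\kappa_i/\kappa_l>0$ for $i\ne l$, and $\sigma=1+\sum_{i\ne l}s_i$. Differentiating $q$ gives $q_l=\sum_i(\kappa_i-\frac12\operatorname{tr}S)\,C_{iil}$. Substituting (22) and dividing by $q_l$, we find

$$W(s):=6-\sigma+\sum_{i\ne l}\frac{2s_i-\sigma}{2s_i+1}=0.$$

Equation (22) also gives

$$X_ls_i=-\frac{q_l}{2\kappa_l^2}\Big(\frac1{2s_i+1}-s_i\Big).$$

After reparametrizing an integral curve of $X_l$, we obtain a positive solution of

$$\dot s_i=\frac1{2s_i+1}-s_i$$

along which $W$ vanishes on an interval. Every positive solution of this system extends analytically to all later times, remains positive, and converges to $(\frac12,\dots,\frac12)$. By analyticity, $W$ vanishes along the whole extended solution, and hence at its limit. But

$$W(\tfrac12,\dots,\tfrac12)=6-\frac{k+1}2-\frac{(k-1)^2}4=\frac{21-k^2}4\ne0,$$

because $k$ is an integer. This is a contradiction.

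Thus $dq=0$ on $\Omega$, and (22) gives $\nabla S=0$ there. Distinct eigenspaces of a parallel symmetric tensor span planes of zero sectional curvature. The Gauss equation gives these planes curvature $\kappa_i\kappa_j>0$, so all principal curvatures must coincide.

On each component of $\Omega$, then, $S$ is a positive constant multiple of the identity. Such a component is closed by continuity, so it is all of $\mathcal M$. Hence $\Phi(\mathcal M)$ is a round sphere. □

**A Note on Rates:** Let $\operatorname{vol}(\mathcal M)=1$ and $\nu(\Phi)\ge m$. The choice $t_n=n^{-2/(4m+k+2)}$ satisfies the hypotheses of Theorem 3.2 and gives

$$\hat\varepsilon_\lambda(t_n,n)=O_{\mathbb P}\big(n^{-2m/(4m+k+2)}\big).$$

For $m=1$ this is the exponent of [6]. Every $\mathcal M$ has an embedding with rate $n^{-4/(k+10)}$, which is faster than $n^{-2/(k+4)}$ when $k\ge3$. For each $\epsilon>0$, a closed manifold of constant negative curvature has an embedding with rate $n^{-1/2+\epsilon}$, in any dimension. There is no conflict with the minimax bound of [8], since here the embedding is fixed and the density is uniform. We do not claim that the stochastic term in Theorem 3.2 is optimal.

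## 9 Conclusions

For uniform sampling and the unnormalized Gaussian Laplacian, eigenfunction bias of order $t$ is unavoidable on every closed connected hypersurface other than a round sphere. With enough codimension it can always be reduced to order $t^2$. Under condition (K), the best possible order is the mean value order of the metric.

Several questions remain. We do not know the least codimension needed for a given order, or the optimal order for general metrics with nontrivial Killing tensors. It would also be interesting to identify the invariant that replaces the mean value order for normalized Laplacians and nonuniform densities.
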